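# A Short Proof of Unbiased Full Set Gradient Approximation for Mini-Batch Consistent Set Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Universally mini-batch consistent (UMBC) set encoders are trained on large sets by encoding every subset of a partition and differentiating through only a few. The main theorem of Willette et al. (2023) says that this gives an unbiased estimate of the full set gradient. Existing arguments for results of this kind expand the gradient into Jacobians and average over the individual draws. We give a proof with neither step: stopping gradients amounts to differentiating one scalar function in a random direction, and symmetry determines the mean of that direction. The proof covers every exchangeable sampling scheme, as well as max pooling. We also show that the decoder half of the published statement is false when several subsets are sampled, and we prove it with the correct normalization. Lastly, we give a short proof of the accompanying universal approximation theorem.

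## 1. Introduction

Many learning problems take a set as input, and the set may be too large to fit in memory. A mini-batch consistent (MBC) encoder (Andreis et al., 2021) processes such a set one subset at a time, with a result that does not depend on the partition. Training is harder, because backpropagation stores the computation graph of every subset. Willette et al. (2023) introduced the UMBC encoders and trained them by keeping the graphs of a few random subsets and treating the other subsets as constants. Their main result, Theorem 3.10, states that the rescaled gradient is unbiased.

Although the statement is simple, its proof follows the architecture closely. It differentiates each attention slot by the quotient rule, averages the numerator and denominator terms separately, and matches the result with a second expansion for the full set. Max pooling then needs another proof, which is given only for a single sampled subset.

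To avoid these computations, we let each subset move its own copy of the parameters. With $B$ subsets, the loss becomes a scalar function $\Lambda$ of $B$ step lengths. Full set training differentiates $\Lambda$ along $(1,\dots,1)$. The sampled algorithm differentiates it along a random vector whose coordinates are identically distributed and sum to $B$. That vector has mean $(1,\dots,1)$, and the theorem follows. Our contributions are these:

- We prove unbiasedness without computing any derivative of the encoder or any sampling probability (Theorem 3.3). The same proof handles max pooling with any number of sampled subsets (Corollary 3.5).
- We prove the encoder identity as published, and the decoder identity as published for one sampled subset. For several subsets we give a counterexample, the exact expectation, and the corrected identity.
- We reprove the universal approximation theorem for UMBC, with the explicit feature extractor width $M$ for sets of size $M$ (Theorem 3.1).

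## 2. Related Work

**Unbiased Partial Backpropagation.** The shortest earlier argument we know for set encoders is that of LITE (Bronskill et al., 2021). It writes the loss as a function of a sum over elements, factors the gradient by the chain rule, and estimates the resulting sum of Jacobians by independent draws. Oktay et al. (2021) obtain unbiased gradients on general computation graphs by inserting random matrices with identity mean into products of Jacobians; see also Bakong et al. (2026). Golkar and Cranmer (2018) use the same normalized gradient mask as we do, expand its effect by the chain rule, and study it empirically.

Our proof shares with these works the principle that a mean-one weight preserves a linear quantity. We apply it to a direction in parameter space, so no expansion is needed (Table 1). Treating shared weights as separate copies is a standard device (Rumelhart et al., 1986). Unbiasedness of the mean over distinct sampled units is classical in survey sampling (Raj and Khamis, 1958).

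*Table 1. Steps used in arguments for unbiasedness.*

| Argument | Quotient rule per slot | Differentiates the pooled sum | Factors into Jacobians | Averages draw by draw |
|---|---|---|---|---|
| Willette et al. (2023) | yes | yes | yes | yes |
| Bronskill et al. (2021) | no | yes | yes | yes |
| Oktay et al. (2021) | no | no | yes | yes |
| This paper | no | no | no | no |

**Universal Approximation on Sets.** Zaheer et al. (2017) encode a multiset by its power sums and prove that the encoding has a continuous inverse. Willette et al. (2023) combine this with results of Pinkus (1999) and Rolnick and Tegmark (2018), after reducing attention to mean pooling as in Lee et al. (2019). Our proof of Theorem 3.1 rearranges known ideas. As in Yarotsky (2018, Proposition 2.3), we use a polynomial of the invariants in place of an inverse. The rescaling and the Vandermonde matrix come from Rolnick and Tegmark (2018, Propositions 3.3 and 4.5).

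## 3. Method

This section recalls the model and its training rule and states the results. Appendix A contains the proofs, none of which relies on a result of Willette et al. (2023).

### 3.1 Preliminaries

Inputs are nonempty finite multisets in $\mathbb R^{d_x}$. Given data $((X_i,y_i))_{i=1}^n$, an encoder $f_\theta$, a decoder $g_\lambda$ and a loss $\ell$, the full set objective is

$$
L(\theta,\lambda)=\frac1n\sum_{i=1}^n \ell_i(\theta,\lambda),\qquad \ell_i(\theta,\lambda)=\ell\big(g_\lambda(f_\theta(X_i)),y_i\big).
$$

Any set function placed after the encoder, MBC or not, is counted as part of $g_\lambda$. The symbol $\texttt{StopGrad}(q)$ means that $q$ is held at its current value during differentiation. We write $\mathbf 1=(1,\dots,1)$. A random vector is *exchangeable* if permuting its coordinates does not change its law.

### 3.2 The UMBC Set Encoder

A UMBC encoder has a feature extractor $\phi:\mathbb R^{d_x}\to\mathbb R^{d_h}$, matrices $W^K,W^V\in\mathbb R^{d_h\times d}$, and queries $Q_1,\dots,Q_k\in\mathbb R^d$ computed from $k$ learned slots. For a strictly positive function $\sigma$, slot $j$ gives an element $x$ the weight

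$$
\alpha_j(x)=\sigma\big(\phi(x)^\top W^KQ_j/\sqrt d\big),
$$

or, in the slot-normalized variant, this number divided by its sum over $j$. Row $j$ of the output is

$$
f_\theta(X)_j=\frac{\sum_{x\in X}\alpha_j(x)\,\phi(x)^\top W^V}{\sum_{x\in X}\alpha_j(x)}. \tag{1}
$$

If the slots are random, we fix their reparameterization noise. Everything below holds for each value of the noise.

Let $U_\theta(X)$ collect the $k$ numerators and $k$ denominators in (1), and let $R$ perform the divisions. Since $U_\theta$ is a sum over elements, every partition $S_1,\dots,S_B$ of $X$ satisfies

$$
f_\theta(X)=R\Big(\sum_{b=1}^B U_\theta(S_b)\Big). \tag{2}
$$

This identity is the mini-batch consistency of UMBC.

For the next result, a *network* alternates affine maps with coordinatewise activations, beginning and ending with an affine map. A *sum-decomposable head* is a map $h(Z)=\kappa\big(\sum_{j=1}^k\xi(Z_j)\big)$, where $\xi:\mathbb R^d\to\mathbb R^{d'}$ and $\kappa:\mathbb R^{d'}\to\mathbb R$ are networks. Depths are arbitrary and fixed, with at least one hidden layer in each of $\phi$ and $h$.

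**Theorem 3.1.** *Let $d_x=1$, and let $d_h,d,d'$ and the hidden widths of $\phi$ be at least $M$. Suppose that the activation $a$ of $\phi$ satisfies*

$$
a(s)=a(0)+\sum_{q=1}^M c_qs^q+o(|s|^M)\quad(s\to0),\qquad c_1\cdots c_M\neq0,
$$

*and that the activations of $h$ are continuous and not polynomials. Let $f:[0,1]^M\to\mathbb R$ be continuous and permutation invariant, and let $\epsilon>0$. If the hidden layers of $h$ are wide enough, there are parameters with $\sup_X|f(X)-h(f_\theta(X))|<\epsilon$.*

This gives Theorem 3.7 of Willette et al. (2023) in the stronger form stated in their appendix, where the width of $\phi$ does not depend on $\epsilon$. Continuity of the activations of $h$ is implicit there, through the use of Pinkus's theorem.

### 3.3 Unbiased Approximation of the Full Set Gradient

Given a partition $S_1,\dots,S_B$ of $X$, the training rule draws $r\ge1$ indices independently and uniformly from $\{1,\dots,B\}$. It then applies $\texttt{StopGrad}$ to the terms of (2) that were not drawn. Freezing a term is the same as freezing the parameters inside it. We can therefore describe the rule by a nonzero *mask* $w\in\{0,1,2,\dots\}^B$:

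$$
f^w_\theta(X)=R\Big(\sum_{b=1}^B U_{\theta^{(b)}}(S_b)\Big),\qquad
\theta^{(b)}=\texttt{StopGrad}(\theta)+w_b\big(\theta-\texttt{StopGrad}(\theta)\big). \tag{3}
$$

Repeated draws can be read in two ways, and (3) covers both.

- **Repeats are merged.** Here $w$ is the indicator of the set of drawn indices. This is the displayed definition of Willette et al. (2023), with the sample read as a set.
- **Repeats are counted.** Here $w_b$ is the number of times $b$ is drawn. Term $b$ keeps its value and contributes its derivative $w_b$ times. This is the convention in their proof.

In both cases $w$ is exchangeable. Their $|\zeta_t(X)|$ is our $B$, and their $|\bar\zeta_t(X)|$ is $|w|=\sum_bw_b$.

Write $\ell_i^w$ for $\ell_i$ with $f_\theta$ replaced by $f_\theta^w$. At iteration $t$, draw example indices $I_1,\dots,I_m$ uniformly from $\{1,\dots,n\}$. Give example $I_j$ a partition into $B_j$ subsets and a mask $w^j$. The published encoder and decoder losses are

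$$
L_{t,1}=\frac1m\sum_{j=1}^m\frac{B_j}{|w^j|}\,\ell_{I_j}^{w^j},\qquad
L_{t,2}=\frac1m\sum_{j=1}^m\frac{1}{|w^j|}\,\ell_{I_j}^{w^j}.
$$

We also define the unscaled decoder loss $\tilde L_{t,2}=\frac1m\sum_{j=1}^m\ell_{I_j}^{w^j}$. The next assumption is the differentiability that the original proof uses implicitly.

**Assumption 3.2.** At the current parameters, $\theta\mapsto U_\theta(S)$ is differentiable for each subset $S$ in use, and $(Z,\lambda)\mapsto\ell(g_\lambda(Z),y_i)$ is differentiable at $(f_\theta(X_i),\lambda)$ for each $i$.

**Theorem 3.3 (Main theorem).** *Suppose that Assumption 3.2 holds and that each mask is exchangeable given its example and partition. Then, for every $t$,*

$$
\mathbb E[\nabla_\theta L_{t,1}]=\nabla_\theta L,\qquad
\mathbb E[\nabla_\lambda \tilde L_{t,2}]=\nabla_\lambda L. \tag{4}
$$

*Moreover, if $\gamma_i$ is the mean of $1/|w|$ for the masks of example $i$, then*

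$$
\mathbb E[\nabla_\lambda L_{t,2}]=\frac1n\sum_{i=1}^n\gamma_i\nabla_\lambda\ell_i. \tag{5}
$$

**Remark 3.4.** The published theorem is (4) with $L_{t,2}$ in place of $\tilde L_{t,2}$. The two losses coincide when one subset is sampled. With several subsets the published decoder identity fails (Appendix A.4), and the factor $1/|w|$ must be removed. If $|w|$ is constant, the factor only rescales the decoder's step size in stochastic gradient descent.

For multiple instance learning (MIL), Willette et al. (2023) add an instance score $\chi_\theta(x)$, an affine function of $\phi(x)$ whose coefficients we include in $\theta$. The loss becomes

$$
\ell_i=\tfrac12\,\ell\Big(\max_{x\in X_i}\chi_\theta(x),\,y_i\Big)+\tfrac12\,\ell\big(g_\lambda(f_\theta(X_i)),y_i\big). \tag{6}
$$

Its masked version also computes the scores on $S_b$ with $\theta^{(b)}$.

**Corollary 3.5.** *Theorem 3.3 holds for the loss (6), provided that the scores are differentiable in $\theta$, each $X_i$ has a unique element of maximal score, and $\ell(\cdot,y_i)$ is differentiable at that score.*

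Corollary A.1 of Willette et al. (2023) is the case $|w|=1$.

## 4. Limitations and Future Work

The arguments of Bronskill et al. (2021) and Oktay et al. (2021) are already short, so we save less over them than over the original UMBC proof. What we remove is the Jacobian expansion and the averaging over draws. Removing the latter lets the same proof handle merged repeats, where the sample size is random.

Our proof concerns only the mean of the estimator. We do not study its variance or revisit the convergence analysis in the original appendix. Theorem 3.1, like the result it reproves, is restricted to scalar elements and a fixed set size.

## 5. Conclusion

We have derived the unbiasedness of UMBC training from two facts: a directional derivative of a differentiable function is linear in the direction, and a normalized exchangeable mask has mean $\mathbf 1$. The same argument covers max pooling and identifies the correct decoder normalization. We have also given a short proof that UMBC is a universal approximator with a feature extractor of width $M$.

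## A. Proofs

### A.1 Proof of Theorem 3.1

This subsection uses two classical results.

- **Stone–Weierstrass.** If finitely many continuous real functions separate the points of a compact metric space $K$, then the polynomials in those functions are uniformly dense in $C(K)$.
- **Pinkus (1999, Theorem 3.1).** For any continuous activation that is not a polynomial, networks with one hidden layer approximate every continuous function $\mathbb R^p\to\mathbb R$ uniformly on compact sets.

*Proof.* Set $W^K=0$, let $W^V$ copy the first $M$ coordinates, and give all unused coordinates and neurons zero weights. Each $\alpha_j$ is then constant, so every row of (1) is $z=\frac1M\sum_i\phi(x_i)\in\mathbb R^M$. The model outputs $\rho(z)$, where $\rho(z)=\kappa(k\,\xi(z))$ is an ordinary network.

**Moments.** Put $\psi(x)=(x,\dots,x^M)$ and $\Psi(X)=\frac1M\sum_i\psi(x_i)\in[0,1]^M$. For $|u|<1$,

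$$
\prod_{i=1}^M(1-ux_i)=\exp\Big(-\sum_{q\ge1}\frac{u^q}{q}\sum_{i=1}^Mx_i^q\Big).
$$

The coefficients of $u^0,\dots,u^M$ on the right depend only on $\Psi(X)$. Hence $\Psi(X)$ determines the polynomial on the left, and therefore the multiset $X$. By Stone–Weierstrass on $\{0\le x_1\le\dots\le x_M\le1\}$, some polynomial $P$ satisfies $|f-P\circ\Psi|\le\epsilon/4$ there. By permutation invariance, the bound holds on all of $[0,1]^M$.

**Head.** By Pinkus's theorem, we can choose $\rho$ with $|\rho-P|\le\epsilon/4$ on $[0,1]^M$. Its first hidden layer approximates $P$. Each later hidden layer approximates the identity on the compact range of the preceding scalar output. The junction between $\xi$ and $\kappa$ only has to pass on $z$ or that scalar, and the factor $k$ is absorbed in its weights. Fix this $\rho$, which is continuous on all of $\mathbb R^M$.

**Feature extractor.** The matrix $V=(j^q)_{j,q=1}^M$ is invertible, because a nonzero polynomial of degree at most $M$ cannot vanish at all of $0,1,\dots,M$. For $\delta>0$, let $D_\delta=\operatorname{diag}(c_1\delta,\dots,c_M\delta^M)$. As $\delta\to0$, uniformly for $x\in[0,1]$,

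$$
A_\delta(x):=\big(a(j\delta x)-a(0)\big)_{j=1}^M=VD_\delta\,\psi(x)+o(\delta^M).
$$

Since $\|D_\delta^{-1}\|=O(\delta^{-M})$, the width-$M$ network $\phi_\delta=D_\delta^{-1}V^{-1}A_\delta$ tends uniformly to $\psi$. Let each further hidden layer of $\phi$ apply $s\mapsto(a(\delta s)-a(0))/(c_1\delta)$ coordinatewise. This map tends to the identity uniformly on bounded sets, so the limit is unchanged.

Thus $z\to\Psi(X)$ uniformly in $X$. Since $\rho$ is uniformly continuous on $[-1,2]^M$, a small enough $\delta$ gives $|\rho(z)-\rho(\Psi(X))|\le\epsilon/4$ for all $X$. The three errors total at most $3\epsilon/4$. ∎

### A.2 Proof of Theorem 3.3

*Proof.* Fix an example $i$, its partition $S_1,\dots,S_B$, and a direction $v$ in the space of $\theta$. For $s\in\mathbb R^B$ near $0$, let $\Lambda(s)$ be the loss of this example when the term of (2) for $S_b$ is computed with parameters $\theta+s_bv$. As a composition of differentiable maps, $\Lambda$ is differentiable at $0$.

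Moving $\theta$ to $\theta+\varepsilon v$ turns $\ell_i$ into $\Lambda(\varepsilon\mathbf 1)$ by (2), and turns $\ell_i^w$ into $\Lambda(\varepsilon w)$ by (3). The coordinates of $Bw/|w|$ are identically distributed and sum to $B$, so each has mean $1$. Therefore

$$
\mathbb E\Big[\frac{B}{|w|}\,\nabla_\theta\ell_i^w\cdot v\Big]
=\nabla\Lambda(0)\cdot\mathbb E\Big[\frac{Bw}{|w|}\Big]
=\nabla\Lambda(0)\cdot\mathbf 1
=\nabla_\theta\ell_i\cdot v .
$$

When $\theta$ does not move, $\ell_i^w$ and $\ell_i$ are the same function of $\lambda$, so $\nabla_\lambda\ell_i^w=\nabla_\lambda\ell_i$ for every $w$. Since $v$ is arbitrary, averaging over the partitions and the uniformly drawn examples gives (4) and (5). ∎

### A.3 Proof of Corollary 3.5

*Proof.* Define $\Lambda$ as in Appendix A.2, computing the scores on $S_b$ with $\theta+s_bv$ as well. A unique maximizer among finitely many scores remains the maximizer for $s$ near $0$. The maximum is thus locally a single differentiable score, and $\Lambda$ is differentiable at $0$. The rest of Appendix A.2 applies unchanged. ∎

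### A.4 The Published Decoder Loss Is Biased for Several Sampled Subsets

Take $n=m=1$, a partition into $B=2$ subsets, and $r=2$ draws. Let $g_\lambda(Z)=\lambda$, $\ell(q,y)=\frac12(q-y)^2$ and $y_1=0$. At $\lambda=1$,

$$
\nabla_\lambda L=1,\qquad \nabla_\lambda L_{t,2}=\frac1{|w|}.
$$

If repeats are counted, then $|w|=2$ and the expected gradient is $1/2$. If repeats are merged, then $|w|$ is $1$ or $2$ with equal probability and the expected gradient is $3/4$. Neither equals $1$.

The discrepancy enters in the decoder computation of Appendix A.6 of Willette et al. (2023). There the factor $1/|\bar\zeta_t|$ is cancelled by a sum of $|\bar\zeta_t|$ equal terms, but the definition of $L_{t,2}$ contains no such sum. Their MIL corollary already omits the factor, in agreement with $\tilde L_{t,2}$.
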